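# A SHORT PROOF OF THE EXISTENCE OF EQUILIBRIA FOR MONOTONE PROJECTED DYNAMICAL SYSTEMS WITH THE RANGE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Falset and Muñiz-Pérez proved that a variational inequality on a closed convex subset of a Hilbert space is solvable when its mapping is monotone, has the range condition and satisfies a sign condition on one sphere. We prove this by evaluating a single inequality at two points. No fixed point theorem, continuation argument or maximal monotonicity is needed. We also shorten the proofs of their characterization of the Leray–Schauder condition and of their theorems on periodic orbits. In these supplementary results we retain the classical theorems of Martin and Sadovskii, and the assumption that the flow exists.

*2020 Mathematics Subject Classification.* 47H05, 47H10, 47J20, 34C25.

*Key words and phrases.* Variational inequality, monotone mapping, range condition, Leray–Schauder condition, periodic orbit.

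## 1. Introduction

A projected dynamical system describes a state which is driven by a vector field $-f$ and confined to a closed convex set $D$. Its rest points are the solutions of the variational inequality associated with $f$ and $D$. For this reason such systems serve as dynamic models of constrained equilibrium problems in economics and mechanics (see [6]).

García-Falset and Muñiz-Pérez [9] studied these systems in Hilbert spaces. We regard their solvability theorem [9, Theorem 4.5], the first result announced in their abstract, as the main one. It gives an equilibrium when $f$ is monotone, has the range condition, and satisfies $\langle f(x),x-z\rangle\ge0$ at the points of $D$ on some sphere centred at a point $z\in D$. The mapping $f$ may be discontinuous. Their proof bounds the resolvent path of an auxiliary multivalued operator by a continuity argument. It then constructs an almost fixed point sequence for a nonexpansive mapping, and concludes with [7, Theorem 4.3] and the fixed point property of Hilbert spaces.

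Resolvents and the fixed point property were used earlier by Reich and Torrejón [15] to find zeros of accretive operators. Rockafellar [16] obtained zeros of maximal monotone operators from a sign condition outside a ball. Recently, Nguyen and Doan [14, Proposition 8.45] treated demicontinuous monotone mappings under a boundary sign condition, starting from an existence theorem for variational inequalities.

In this paper we give a direct proof of [9, Theorem 4.5], which moreover produces a zero of $f$ in the given ball (Theorem 4.1). It depends on no other result of the paper. Its only outside ingredient is weak compactness, and Remark 4.2 removes even that. The devices involved are classical: regularization as in Browder [4] and Rockafellar [16], and a passage to the limit in the manner of Minty [12]. The saving comes from observing that one monotonicity inequality both bounds the regularized solutions and identifies their limit.

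Sections 3 and 5 deal with the other principal results of [9], namely Theorems 3.9, 5.2, 5.6 and 5.7 of that paper.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $D\subseteq H$ is nonempty, closed and convex. We write $B_r(z)$ and $S_r(z)$ for the closed ball and the sphere with centre $z$ and radius $r$. Recall that a bounded sequence in a closed convex subset of $H$ has a subsequence converging weakly to a point of that subset.

A mapping $f:D\to H$ is *monotone* if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in D$. It has the *range condition* if

$$\text{for all } w\in D \text{ and } \lambda>0 \text{ there is } y\in D \text{ with } y+\lambda f(y)=w. \tag{2.1}$$

A point $x\in D$ solves the variational inequality $VI(f,D)$ if $\langle f(x),y-x\rangle\ge0$ for all $y\in D$. In terms of the normal cone

$$N_D(x)=\{\xi\in H:\langle\xi,y-x\rangle\le0\text{ for all }y\in D\},$$

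this reads $0\in f(x)+N_D(x)$.

A *strong solution* of the projected dynamical system $u'+N_D(u)\ni-f(u)$ is an absolutely continuous function $u:[0,T]\to D$ satisfying the inclusion almost everywhere. Thus, for almost every $t$,

$$\langle u'(t)+f(u(t)),\,u(t)-y\rangle\le0\quad\text{for all }y\in D. \tag{2.2}$$

The remaining notions are needed only in Sections 3 and 5. Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $F:C\to X$, and put $A=I-F$. The mapping $F$ is *pseudocontractive* if

$$\|x-y\|\le\|x-y+t(Ax-Ay)\|\quad\text{for all }x,y\in C,\ t\ge0. \tag{2.3}$$

This class contains the strong pseudocontractive mappings of [9]. The mapping $F$ is *weakly inward* if $\operatorname{dist}(x-hAx,C)/h\to0$ as $h\to0^+$ for every $x\in C$. A sequence $(x_n)$ in $C$ is an *almost fixed point sequence* if $Ax_n\to0$.

**Theorem 2.1** (Martin [11]). *If $F:C\to X$ is continuous, pseudocontractive and weakly inward, then $C\subseteq(I+tA)(C)$ for every $t>0$.*

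A *measure of noncompactness* is a function $\Phi\ge0$ on the bounded subsets of $X$ which vanishes exactly on the relatively compact sets, is unchanged by taking closures and convex hulls, is subadditive and absolutely homogeneous, and satisfies $\Phi(\Omega_1\cup\Omega_2)=\max\{\Phi(\Omega_1),\Phi(\Omega_2)\}$. A continuous mapping $F$ is *$\Phi$-condensing* if $\Phi(F(\Omega))<\Phi(\Omega)$ for every bounded subset $\Omega$ of its domain with $\Phi(\Omega)>0$.

**Theorem 2.2** (Sadovskii [17]). *Every $\Phi$-condensing self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point.*

## 3. Almost fixed points on unbounded domains

Following [8, 9], we consider these properties of a function $G:X\times X\to\mathbb R$:

- (g1) $G(\lambda u,v)\le\lambda G(u,v)$ for all $u,v$ and all $\lambda>0$;
- (g2) $G(v,v)>0$ whenever $\|v\|$ is large enough;
- (g3) $G(u_1+u_2,v)\le G(u_1,v)+G(u_2,v)$ for all $u_1,u_2,v$;
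- (g4) for each $u$, we have $|G(u,v)|<G(v,v)$ whenever $\|v\|$ is large enough.

We write (g1') for (g1) with equality. Given $z\in C$, the inequality of interest is

$$G(Fx-z,x-z)\le G(x-z,x-z). \tag{3.1}$$

The next result contains [9, Theorem 3.9]. There $G$ is built from the duality mapping and an upper limit. Here it is the distance to a ray.

**Theorem 3.1.** *Let $F:C\to X$ be continuous, pseudocontractive and weakly inward. Then the following are equivalent.*

(i) *$F$ has a bounded almost fixed point sequence.*

(ii) *For every $z\in C$, some $G$ with (g1)–(g4) satisfies (3.1) on all of $C$.*

(iii) *There are $z\in C$, $R>0$ and $G$ with (g1') such that $G(v,v)>0$ on $S_R(0)$ and (3.1) holds on $C\cap S_R(z)$.*

(iv) *There are $z\in C$ and $R>0$ such that $Fx-z\ne\lambda(x-z)$ whenever $x\in C\cap S_R(z)$ and $\lambda>1$.*

*Proof.* (i)⇒(ii). Let $(x_n)$ be the given sequence and let $M=\sup_n\|x_n-z\|$. Put $a(v)=A(z+v)$ if $z+v\in C$, and $a(v)=0$ otherwise. Define

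$$G(u,v)=\inf_{t\ge0}\|u+t\,a(v)\|.$$

Being the distance from $u$ to a convex cone, $G$ satisfies (g1), (g3) and $0\le G(u,v)\le\|u\|$. If $x=z+v\in C$ and $t\ge0$, then (2.3) gives

$$\|v\|-M\le\|x-x_n\|\le\|v+tAx\|+M+t\|Ax_n\|.$$

Letting $n\to\infty$ and then taking the infimum over $t$, we get $G(v,v)\ge\|v\|-2M$. This bound is trivial if $z+v\notin C$. Hence (g2) and (g4) hold. Finally, for $x=z+v\in C$ we have $Fx-z=v-Ax$, so

$$G(Fx-z,v)=\inf_{t\ge-1}\|v+tAx\|\le G(v,v).$$

(ii)⇒(iii). Choose $R$ by (g2). Applying (g1) with $1/\lambda$ gives $\lambda G(u,v)\le G(\lambda u,v)$, so (g1') holds.

(iii)⇒(iv). If $v=x-z\in S_R(0)$ and $Fx-z=\lambda v$ with $\lambda>1$, then $G(Fx-z,v)=\lambda G(v,v)>G(v,v)$, contrary to (3.1).

(iv)⇒(i). By Theorem 2.1, for each $t\ge0$ we may choose $x_t\in C$ with $x_t+tAx_t=z$. By (2.3),

$$\|x_s-x_t\|\le\|x_s-x_t+s(Ax_s-Ax_t)\|=|t-s|\,\|Ax_t\|,$$

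so $t\mapsto x_t$ is a continuous path starting at $z$. Since $Fx_t-z=(1+1/t)(x_t-z)$ for $t>0$, the path never meets $S_R(z)$. It therefore stays in $B_R(z)$, and $\|Ax_n\|\le R/n\to0$. □

**Remark 3.2.** The simplification lies in (i)⇒(ii) and (ii)⇒(iii). The other two implications follow the usual arguments, as in [9]. For earlier work on condition (iv) for pseudocontractive mappings, see Morales [13].

## 4. Existence

We come to the main result, which contains [9, Theorem 4.5].

**Theorem 4.1.** *Let $f:D\to H$ be monotone with the range condition. Suppose that, for some $z\in D$ and $R>0$,*

$$\langle f(x),x-z\rangle\ge0\quad\text{for all }x\in D\cap S_R(z).$$

*Then $f$ has a zero in $D\cap B_R(z)$. In particular, $VI(f,D)$ has a solution.*

*Proof.* After a translation we may assume that $z=0$. For each $n\ge1$, use (2.1) to choose $x_n\in D$ with $x_n+nf(x_n)=0$. By monotonicity,

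$$\Big\langle f(y)+\frac{x_n}{n},\ y-x_n\Big\rangle\ge0\quad\text{for all }y\in D. \tag{4.1}$$

If $\|x_n\|>R$, then by convexity $x_n=(1+s)y$ with $s>0$ and $y\in D\cap S_R(0)$. For this $y$ the left side of (4.1) equals

$$-s\Big(\langle f(y),y\rangle+\frac{(1+s)R^2}{n}\Big)<0,$$

which is impossible. Hence $\|x_n\|\le R$ for all $n$, and a subsequence converges weakly to some $w\in D\cap B_R(0)$.

Now use (2.1) to choose $y\in D$ with $y+f(y)=w$. Passing to the limit in (4.1) along the subsequence gives

$$0\le\langle f(y),y-w\rangle=-\|f(y)\|^2.$$

Thus $f(y)=0$ and $y=w$. □

**Remark 4.2.** Weak compactness can be avoided by a computation of Crandall and Pazy [5]. For $m>n$, take $y=x_m$ in (4.1) and write $d=x_m-x_n$. This gives

$$\Big(\frac1n-\frac1m\Big)\langle x_n,d\rangle\ge\frac{\|d\|^2}{m}\ge0,$$

and therefore $\|x_m-x_n\|^2\le\|x_m\|^2-\|x_n\|^2$. So the norms $\|x_n\|$ are nondecreasing and, since they are bounded by $R$, the sequence $(x_n)$ is Cauchy. Its limit serves as $w$. In this form the proof uses only the axioms of a Hilbert space.

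**Remark 4.3.** The same proof solves $VI(f,D)$ when the range condition is assumed only for $f+N_D$, the situation considered in [9, Remark 4.6]. Choose $x_n$ with $-x_n/n\in f(x_n)+N_D(x_n)$. Since $N_D$ is monotone, (4.1) holds with $f(y)+\xi$ in place of $f(y)$, for every $\xi\in N_D(y)$. Take $\xi=0$ at the first test point, and choose the second so that $y+f(y)+\xi=w$. The conclusion is $f(y)+\xi=0$.

**Remark 4.4.** In comparison with [9], the first test point replaces the auxiliary operator, the continuity of the resolvent path and the intermediate value argument. The second replaces the auxiliary nonexpansive mapping, its almost fixed point sequence and both fixed point results.

One could also finish by applying Browder's fixed point theorem [3] to $(I+f)^{-1}$, or by extending $f$ to a maximal monotone operator and using [16]. Either route leaves the passage to the limit inside a quoted theorem. In our order of proof, Browder's theorem is a consequence: it is the case of Proposition 5.1 below in which $D$ is bounded and $r$ is large.

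## 5. Periodic orbits

Fix $T>0$. As in [9, Section 5], we assume that each $x\in D$ is the initial value of a unique strong solution $u_x$ on $[0,T]$, and we set $Q^T(x)=u_x(T)$. A fixed point of $Q^T$ gives a $T$-periodic orbit, which here, as in [9], may be constant.

We first derive from Theorem 4.1 the classical Leray–Schauder principle for nonexpansive mappings. The use of the radial retraction for this purpose is standard (see [10]).

**Proposition 5.1.** *Let $Q:D\to D$ be nonexpansive, let $z\in D$ and let $r>0$. Suppose that*

$$Q(x)-z\ne\lambda(x-z)\quad\text{for all }x\in D\cap S_r(z),\ \lambda>1. \tag{5.1}$$

*Then $Q$ has a fixed point in $K=D\cap B_r(z)$.*

*Proof.* Assume that $z=0$. The radial retraction $P$ onto $B_r(0)$ is a metric projection, hence nonexpansive, and it maps $D$ into $K$. So $PQ:K\to K$ is nonexpansive. Consequently $g=I-PQ$ is monotone on $K$, and $\langle g(x),x\rangle\ge r^2-r\|PQx\|\ge0$ on $K\cap S_r(0)$.

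For $w\in K$ and $\lambda>0$, the mapping $y\mapsto(w+\lambda PQy)/(1+\lambda)$ is a strict contraction of $K$, and its fixed point solves $y+\lambda g(y)=w$. Theorem 4.1 therefore gives $x\in K$ with $x=PQx$. If $\|Qx\|>r$, then $\|x\|=r$ and $Qx=(\|Qx\|/r)x$, contrary to (5.1). Hence $x=PQx=Qx$. □

The following statement covers both Theorem 5.6 and Theorem 5.7 of [9].

**Theorem 5.2.** *Let $f:D\to H$ be monotone. Suppose that $Q^T$ is defined as above and satisfies (5.1) for some $z\in D$ and $r>0$. Then $Q^T$ has a fixed point in $D\cap B_r(z)$.*

*Proof.* Let $u,v$ be strong solutions. Write (2.2) for $u$ with $y=v(t)$, and for $v$ with $y=u(t)$. Adding the two inequalities gives

$$\frac12\frac{d}{dt}\|u-v\|^2\le-\langle f(u)-f(v),u-v\rangle\le0$$

almost everywhere. Thus $Q^T$ is nonexpansive, and Proposition 5.1 applies. □

Without monotonicity, comparison with the radial point on the sphere still shows that the ball is invariant. This yields [9, Theorem 5.2] directly from Theorem 2.2. Finding periodic solutions through an invariant ball is a classical method; see Browder [2].

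**Theorem 5.3.** *Let $f:D\to H$ be Lipschitz on bounded sets, and let $\langle f(x),x-z\rangle\ge0$ on $D\cap S_r(z)$ for some $z\in D$ and $r>0$. If $Q^T$ is defined as above and is $\Phi$-condensing, then it has a fixed point in $K=D\cap B_r(z)$.*

*Proof.* Assume that $z=0$. Let $u$ be a strong solution with $u(0)\in K$, and put $h=\max\{\|u\|-r,0\}$. Then $h$ is absolutely continuous and $h(0)=0$. Let $k$ be a Lipschitz constant for $f$ on $D\cap B_L(0)$, where $L=\max_t\|u(t)\|$.

Where $h>0$, write $e=u/\|u\|$, so that $re\in D\cap S_r(0)$. Using (2.2) with $y=0$, and then the sign condition at $re$, we find that almost everywhere on this set

$$h'=\langle u',e\rangle\le-\langle f(u),e\rangle\le\langle f(re)-f(u),e\rangle\le kh.$$

Almost everywhere on $\{h=0\}$ we have $h'=0$, since these points are minima of $h$. Hence $e^{-kt}h(t)$ is nonincreasing, and so $h\equiv0$. Therefore $Q^T(K)\subseteq K$, and Theorem 2.2 applies. □

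**Remark 5.4.** The existence of strong solutions does not follow from monotonicity and the range condition alone, although this is asserted in [9, Theorem 4.4]. Let $D$ be the closed unit disc of $\mathbb C=\mathbb R^2$. Put $f(x)=ix$ if $|x|<1$, and $f(x)=ix+x$ if $|x|=1$. Then $f$ is monotone, because $f(x)\in ix+N_D(x)$, and (2.1) holds with $y=w/(1+i\lambda)$.

For a strong solution $u$, let $\rho=|u|^2$. Almost everywhere, $\rho'=0$ where $\rho<1$, and $\rho'\le-2$ where $\rho=1$. Since a derivative vanishes at an interior maximum, the set $\{\rho=1\}$ is null. Hence $\rho$ is a constant less than $1$, and no strong solution starts on the unit circle.

This example does not affect Theorem 4.1. If $Q^T$ in [9, Theorem 5.6] is instead defined by integral solutions, it is nonexpansive by the estimate $\|u(t)-v(t)\|\le\|u(0)-v(0)\|$ for such solutions [1]. Proposition 5.1 then proves that version as well.

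## References

[1] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay, 1972.

[2] F. E. Browder, *Existence of periodic solutions for nonlinear equations of evolution*, Proc. Nat. Acad. Sci. U.S.A. **53** (1965), 1100–1103.

[3] F. E. Browder, *Fixed-point theorems for noncompact mappings in Hilbert space*, Proc. Nat. Acad. Sci. U.S.A. **53** (1965), 1272–1276.

[4] F. E. Browder, *Existence and approximation of solutions of nonlinear variational inequalities*, Proc. Nat. Acad. Sci. U.S.A. **56** (1966), 1080–1086.

[5] M. G. Crandall and A. Pazy, *Semi-groups of nonlinear contractions and dissipative sets*, J. Funct. Anal. **3** (1969), 376–418.

[6] P. Dupuis and A. Nagurney, *Dynamical systems and variational inequalities*, Ann. Oper. Res. **44** (1993), 9–42.

[7] J. García-Falset, *Fixed points for mappings with the range type condition*, Houston J. Math. **28** (2002), 143–158.

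[8] J. García-Falset and E. Llorens-Fuster, *Fixed points for pseudocontractive mappings on unbounded domains*, Fixed Point Theory Appl. **2010** (2010), Article ID 769858.

[9] J. García-Falset and O. Muñiz-Pérez, *Projected dynamical systems on Hilbert spaces*, J. Nonlinear Convex Anal. **15** (2014), 325–344.

[10] A. Granas and J. Dugundji, *Fixed Point Theory*, Springer, New York, 2003.

[11] R. H. Martin, *Nonlinear Operators and Differential Equations in Banach Spaces*, Wiley, New York, 1976.

[12] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[13] C. H. Morales, *Pseudo-contractive mappings and the Leray–Schauder boundary condition*, Comment. Math. Univ. Carolin. **20** (1979), 745–756.

[14] Nguyen Nhat Huy and Doan Quang Tien, *Degree theory and its applications: zeros of continuous maps under a boundary sign condition*, preprint (2026), arXiv:2612.41146.

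[15] S. Reich and R. Torrejón, *Zeros of accretive operators*, Comment. Math. Univ. Carolin. **21** (1980), 619–625.

[16] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[17] B. N. Sadovskii, *On a fixed point principle*, Funktsional. Anal. i Prilozhen. **1** (1967), no. 2, 74–76.
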